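\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Corol}[Theor]{Corollary}
\newtheorem{Condition}[Theor]{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathbb A}
\newcommand{\XX}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\CCC}{\mathscr C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
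\newcommand{\ve}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\mm}{\mathfrak m}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}

\title{Data assimilation with the Navier--Stokes equations on large domains:\\ Gaussian asymptotics for the posterior measure,\\ uniformly in the volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bernstein--von Mises theorem that holds uniformly in the size of the spatial domain is proved for the periodic Navier--Stokes equations in dimensions $d=2,3$. A flow with sufficiently many bounded derivatives is observed on a time interval $[0,T]$ in Gaussian white noise, with precision $n$ per unit volume. The initial condition receives a Mat\'ern prior of order $\alpha>3$ ($d=2$) or $\alpha\ge30$ ($d=3$), which need not be rescaled with $n$. For $d=3$ the forward map may be any measurable selection of Leray solutions. At positive times, the $\sqrt n$-scaled posterior is coupled to the Gaussian field given by the inverse Fisher information, with an error whose spatial mean square is $O(n^{-\gamma})$ for some $\gamma>0$. No relation between $n$ and the volume is required. It follows that the posterior mean attains the exact local minimax constant per unit volume, and that pointwise credible intervals computed from a single data set cover the true flow on the nominal fraction of a large domain. The proof rests on a transport inequality for nonlinear regression posteriors.
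\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Bayesian data assimilation on a large periodic domain}

In data assimilation one models the initial state of a fluid by a Gaussian random field, conditions on noisy measurements of the flow, and reads forecasts and error bars off the posterior measure \citep{CDRS09,LSZ15}. Most algorithms treat this measure as approximately Gaussian. For the two-dimensional Navier--Stokes equations on the unit torus, \cite{KN25} justified this practice in the large sample limit. Building on \cite{NT24} and \cite{N24}, they showed that the posterior law of the flow at positive times is asymptotically normal, at the parametric rate and with the smallest possible covariance.

Geophysical data sets, however, are large mainly because the system is large. The domain holds very many eddies, each of them is measured with moderate accuracy, and the number of unknowns grows in proportion to the amount of data. A limit theorem on a fixed domain leaves open whether the accuracy required at each location must grow with the size of the system. We show that it need not.

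Let $d\in\{2,3\}$, let $L\ge1$ be an integer, and let $\Om=(\R/L\Z)^d$ be the torus of volume $V=L^d$. Write $H^s$ for the Sobolev space of divergence-free vector fields on $\Om$ and $P$ for the Leray projector. For a known viscosity $\nu>0$ and a known force $f\in H^0$, consider
\begin{equation}\label{NS}
\partial_tu-\nu\Delta u+P\dv(u\otimes u)=f,\qquad u(0)=\theta\in H^0 .
\end{equation}
Fix an observation horizon $T>0$ and forecast times $0<\tmin<\tmax$, and put $T_*=\max(T,\tmax)$. A \emph{Leray solution} is a weak solution $u\in C_w([0,T_*],H^0)\cap L^2([0,T_*],H^1)$ that satisfies the energy inequality between times $s$ and $t$, for $s=0$ and almost every $s>0$, and all $t\ge s$. For $d=2$ it is unique. For $d=3$ uniqueness cannot be taken for granted \citep{ABC22,HQSZ26}, and we let $\theta\mapsto u_\theta\in L^2([0,T_*],H^0)$ be an \emph{arbitrary} Borel selection of Leray solutions. Such selections exist by the Kuratowski--Ryll-Nardzewski theorem, since the solution sets are compact and depend upper semicontinuously on $\theta$.

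We use the observation model of continuous-time filtering,
\begin{equation}\label{model}
Y=u_{\theta_0}+n^{-1/2}\xi\qquad\text{on }[0,T]\times\Om ,
\end{equation}
where $\xi$ is Gaussian white noise on $\XX=L^2([0,T],H^0)$. (A gradient component of the noise would be ancillary.) The parameter $n$ is the \emph{density} of the data: \eqref{model} is the white noise counterpart of $N=nTV$ point measurements with unit error variance. The prior is the Mat\'ern field
\begin{equation}\label{prior}
\Pi=\mathcal N\big(0,\rho^2(1-\Delta)^{-\alpha}\big)\ \text{ on }H^0,\qquad n^{-\frac1{2\alpha+2}}\le\rho\le1,\qquad
\begin{cases}\alpha>3,&d=2,\\ \alpha\ge30,&d=3.\end{cases}
\end{equation}
The smallest value of $\rho$ is the rescaling used by \cite{KN25}, and $\rho=1$ is a prior that does not depend on $n$. The posterior $\Pi(\cdot|Y)$ is given by Bayes' formula, see \eqref{post} below. Our only assumption on the true flow is local in space.

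\begin{Condition}\label{cond}
With $m=2\lceil\alpha\rceil+2$, the solution $u_0\equiv u_{\theta_0}$ belongs to $C([0,T_*],C^m(\Om))$, and its spatial derivatives of order at most $m$ are bounded by $M$.
\end{Condition}

The constant $M$ need not be small, and the energy of $u_0$ may be of order $V$. For $d=2$ and $f=0$, the condition holds with $M$ depending only on $m,\nu,T_*$ and $\|\theta_0\|_{C^m}$, by the theory of non-decaying solutions \citep{GMS01}. For $d=3$ it is a regularity hypothesis on the one trajectory being observed. No regularity is assumed for the other trajectories charged by the prior.

\subsection{Main contributions}

Let $\I h=y$ be the solution of the linearised equation
\begin{equation}\label{lin}
\partial_ty-\nu\Delta y+P\dv(u_0\otimes y+y\otimes u_0)=0,\qquad y(0)=h .
\end{equation}
The information inner product $\ps{\I h}{\I h'}_\XX$ is equivalent to that of $H^{-1}$. If $(e_k)$ is an orthonormal basis for it, we set
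\begin{equation}\label{U}
U=\sum_k\xi(\I e_k)\,\I e_k .
\end{equation}
This Gaussian field solves \eqref{lin} with initial law $\mathcal N(0,(\I^*\I)^{-1})$ and is the analogue on $\Om$ of the limit process of \cite{KN25}. It is continuous on $[\tmin,\tmax]\times\Om$, where its pointwise variances are bounded above and below uniformly in $L$ (Section \ref{sec:info}).

Let $\Om_j$, $j\in(\Z/L\Z)^d$, be the unit cubes tiling $\Om$, and let $\|\cdot\|_{\CCC_j}$ be the supremum norm on $[\tmin,\tmax]\times\Om_j$. In the next three statements, $\gamma>0$ depends only on $d,\alpha$, while $C$ and $n_0$ depend only on $d,\alpha,\nu,T,\tmin,\tmax,M$. \emph{None of them depends on $L$ or on the selection of Leray solutions.}

\begin{Theor}\label{main}
Consider data \eqref{model} and the prior \eqref{prior}, and assume Condition \ref{cond}. For all $n\ge n_0$ and all $L\ge1$ one can construct, jointly with $Y$, a posterior draw $\theta\sim\Pi(\cdot|Y)$ and a copy $U'$ of $U$ that is independent of $Y$, such that
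$$
\sqrt n\,(u_\theta-u_{\theta_0})=U+U'+\RR,
$$
where
\begin{equation}\label{mainL2}
E\sup_{t\in[\tmin,\tmax]}\frac1V\int_\Om|\RR(t,x)|^2dx\le Cn^{-\gamma}.
\end{equation}
If $d=2$, then in addition
\begin{equation}\label{mainsup}
\frac1V\sum_jE\min\big(1,\|\RR\|_{\CCC_j}\big)\le Cn^{-\gamma}.
\end{equation}
For the posterior mean $\bar u=E^\Pi[u_\theta|Y]$, the bound \eqref{mainL2} also holds with $\RR$ replaced by $\sqrt n(\bar u-u_{\theta_0})-U$ or by $\sqrt n(u_\theta-\bar u)-U'$.
\end{Theor}

The field $U$ is a function of the data and $U'$ is independent of them. The theorem therefore bounds the Wasserstein distance per unit volume between the posterior and the efficient Gaussian law. One may fix $n$ and let $L\to\infty$ first. In that regime the effective dimension is proportional to the sample size $N$.

The Gaussian limit is optimal, again uniformly in the volume.

\begin{Theor}\label{minimax}
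In the setting of Theorem \ref{main}, fix $t\in[\tmin,\tmax]$. For an estimator $\hat u=\hat u(Y)$ of the state at time $t$, define the local risk per unit volume
$$
\mathfrak R(\hat u)=\sup_{\theta\in H^0:\,\|\theta-\theta_0\|_{C^m}\le n^{-1/3}}\ \frac nV\,E_\theta\|\hat u-u_\theta(t)\|^2_{L^2(\Om)},
$$
and put $\mathfrak r=V^{-1}E\|U(t)\|^2_{L^2(\Om)}$. Then for all $n\ge n_0$ and $L\ge1$,
$$
\mathfrak r-Cn^{-\gamma}\le\inf_{\hat u}\mathfrak R(\hat u)\le\mathfrak R(\bar u(t))\le\mathfrak r+Cn^{-\gamma}.
$$
\end{Theor}

On a fixed domain, coverage refers to hypothetical repetitions of the experiment. On a large domain it can be seen in a single forecast. Fix $t\in[\tmin,\tmax]$, a component $l$ and a level $s\in(0,1)$. Let $F_x$ be the posterior distribution function of $u_{\theta,l}(t,x)$, and let $C_x=\{c:s/2<F_x(c)\le1-s/2\}$ be the equal-tailed credible interval.

\begin{Corol}\label{UQ}
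In the setting of Theorem \ref{main}, for all $n\ge n_0$ and $L\ge1$,
\begin{align*}
\frac1V\int_\Om\big|\Pr(u_{0,l}(t,x)\in C_x)-(1-s)\big|\,dx&\le Cn^{-\gamma},\\
E\,\Big|\frac1V\operatorname{vol}\{x\in\Om:u_{0,l}(t,x)\in C_x\}-(1-s)\Big|&\le C\big(n^{-\gamma}+V^{-1/4}\big).
\end{align*}
\end{Corol}

The closest earlier result is Theorem 1.1 of \cite{KN25}, which has $d=2$, $L=1$, $\alpha>12$ and a rescaled prior. Its authors expect $\alpha\ge3$ to suffice. Subsequent work on this model treats misspecification and dependent errors on a fixed torus \citep{SS26,J26}. Total variation Bernstein--von Mises theorems in growing dimension \citep{L17,SP19} require the (effective) dimension to be smaller than a fractional power of the sample size, which here would restrict $V$ to a power of $n$. \cite{AG25} let the domain of a stochastic reaction-diffusion equation grow, but their unknown is a single reaction function, about which information accumulates with the volume. The aim of bounding local errors independently of the size of the system is familiar from particle filtering \citep{RvH15}. We are not aware of a published Bernstein--von Mises theorem for the state of a nonlinear PDE that is uniform in the volume, nor of one for the three-dimensional Navier--Stokes equations.

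The usual proof strategy \citep{CN14,N24} first confines the posterior to a small ball on which the forward map is nearly linear. This cannot be expected to work when $L$ is arbitrary, because the prior and the noise both have arbitrarily large excursions somewhere in $\Om$. Their effect is transmitted instantly by the pressure, and for $d=3$ the map $\theta\mapsto u_\theta$ need not be continuous. We replace localisation by an inequality between extensive quantities, Proposition \ref{transport}. It results from applying Talagrand's inequality to the posterior of the linearised model and completing a square. After this step the linearisation error appears only \emph{linearly}, paired with a Gaussian vector. Since the nonlinearity is a quadratic flux, that pairing is bounded by a small multiple of the misfit $n\|u_\theta-u_0\|^2_\XX$, which the same inequality controls.

The use of entropy and transport to study low-complexity perturbations of Gaussian or product measures comes from the theory of nonlinear large deviations \citep{CD16,E18}. From \cite{KN25} we take the $H^{-1}$ stability estimate and, following also \cite{N24}, the comparison of $\I^*\I$ with the heat equation.

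The results have some limitations. We treat white noise rather than the point measurements of \cite{KN25}, and we centre at $\bar u$ rather than at the solution issued from the posterior mean of $\theta$. The bounds are spatial averages, so they concern most locations and not every location. The supremum norm bound \eqref{mainsup} is for a bounded metric. The exponent $\gamma$ and the threshold $\alpha\ge30$ have not been optimised.

\subsection{Notation and preliminaries}

We write $\|h\|_s=\|(1-\Delta)^{s/2}h\|_{L^2(\Om)}$, also for fields that are not divergence-free, and $\|\cdot\|_\infty$ for the supremum norm. Lebesgue measure is not normalised, and constant fields belong to $H^s$. Norms and inner products without subscript are those of $\XX$, with trajectories restricted to $[0,T]$. The constants in $\lesssim$ and $\asymp$ have the same dependence as $C$ above, and $n$ is tacitly large. The constants in Sobolev embeddings, and the norm of multiplication by $u_0$ for $\|\cdot\|_s$, $|s|\le m$, are uniform in $L\ge1$. The trace theorem in time, applied on $\Om$ and on a neighbourhood of each cube, gives
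\begin{equation}\label{trace}
\sup_{t\in[\tmin,\tmax]}\|v(t)\|_0^2+\sum_j\|v\|^2_{\CCC_j}\lesssim[v]^2\equiv\int_{\tmin}^{\tmax}\big(\|v\|_3^2+\|\partial_tv\|_1^2\big)dt .
\end{equation}
For a given $\theta$ we always write
$$
h=\theta-\theta_0,\qquad w=u_\theta-u_0,\qquad r=w-\I h,\qquad W=\sqrt n\,w\in\XX .
$$
Under \eqref{model} the posterior is
\begin{equation}\label{post}
d\Pi(\theta|Y)=Z^{-1}e^{\ell}\,d\Pi(\theta),\qquad\ell=\xi(W)-\tfrac12\|W\|^2,\qquad Z=\int e^\ell d\Pi ,
\end{equation}
for a jointly measurable version of $\xi(W)$. The Cameron--Martin norm of $\Pi$ is $\|h\|_\HH=\rho^{-1}\|h\|_\alpha$.

We use the chain rule for the relative entropy $\KL$ and the Donsker--Varadhan inequality $E_\mu F\le\KL(\mu|\mu')+\log E_{\mu'}e^F$. We also need two facts about a Gaussian measure $\Gamma$ on a separable Banach space. Let $|\cdot|$ be its Cameron--Martin norm, extended by $+\infty$.
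\begin{itemize}
\item \emph{Talagrand's inequality} \citep{T96,FU04}. Every law $\mu$ can be coupled with $\Gamma$ so that $E|X-X'|^2\le2\KL(\mu|\Gamma)$. When this is applied to conditional laws, the couplings are chosen measurably in the conditioning variable.
\item \emph{The Gaussian correlation inequality} \citep{R14}. If $\Gamma$ is centred and $B_1,\dots,B_k$ are closed symmetric convex sets, then $\Gamma(\bigcap_iB_i)\ge\prod_i\Gamma(B_i)$.
\end{itemize}

\section{Functional Bernstein--von Mises theorem in large volume}

This section contains the statistical arguments. The PDE estimates that they use are proved in Sections \ref{sec:NS} and \ref{sec:lin}.

\subsection{The information operator and the limit process}\label{sec:info}

We identify $\varphi\in H^s$ with a functional on $H^{-s}$. By Proposition \ref{linear}(c), for $\varphi\in H^1$ there is a unique $v_\varphi\in H^{-1}$ such that $\ps{\I v_\varphi}{\I h}=\varphi(h)$ for all $h\in H^{-1}$, and $\|v_\varphi\|_{-1}\lesssim\|\varphi\|_1$.

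\begin{Lem}\label{inverse}
For $\varphi\in H^2$ we have $\|v_\varphi\|_0\lesssim\|\varphi\|_2$.
\end{Lem}

\begin{proof}
Let $\LL h(t)=e^{\nu t\Delta}h$ and $v=v_\varphi$. For smooth $h$,
$$
\ps{\LL v}{\LL h}=\varphi(h)-\ps{(\I-\LL)v}{\I h}-\ps{\LL v}{(\I-\LL)h}.
$$
Estimate the second term by the duality between $L^2H^1$ and $L^2H^{-1}$, and the third in $\XX$. By Proposition \ref{linear}(a),(d), the right side is at most $C(\|\varphi\|_2+\|v\|_{-1})\|h\|_{-2}$. Hence $\|\LL^*\LL v\|_2\lesssim\|\varphi\|_2$. The claim follows, as $\LL^*\LL$ is the Fourier multiplier $\int_0^Te^{-2\nu t|k|^2}dt\asymp(1+|k|^2)^{-1}$.
\end{proof}

By Proposition \ref{linear}(b) and equation \eqref{lin}, the functionals
\begin{equation}\label{funct}
\varphi(h)=\partial_t^i\partial_x^a(\I h)_l(t,x),\qquad 2i+|a|\le3,\quad t\in[\tmin,\tmax],\quad x\in\Om,
\end{equation}
satisfy $\|\varphi\|_2\lesssim1$. The corresponding derivative of the series \eqref{U} is $\xi(\I v_\varphi)$. Its variance is
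\begin{equation}\label{var}
\|\I v_\varphi\|^2=\sup_{h\ne0}\frac{\varphi(h)^2}{\|\I h\|^2}\lesssim1 .
\end{equation}
Thus \eqref{U} converges in mean square for the norm $[\,\cdot\,]$, and $U$ is continuous. Since $\|\I h\|\lesssim\|h\|_0$, Proposition \ref{nondeg} gives $\Var U_l(t,x)\asymp1$.

Next we describe the Gaussian reference posterior. For an orthogonal projection $\Lambda$ on $\XX$, put
$$
\A=\sqrt n\,\Lambda\I,\qquad q(h)=q(h,h)=\|\A h\|^2+\|h\|_\HH^2 .
$$
Let $\Gamma_0$ be the centred Gaussian measure with Cameron--Martin norm $\sqrt q$, and define $\mm=\mm(\Lambda\xi)$ by $q(\mm,\cdot)=\xi(\A\,\cdot)$. If $\zeta\sim\Gamma_0$ is independent of $\Lambda\xi$, then the conditional law of $h'=\mm+\zeta$ given $\Lambda\xi$ is
\begin{equation}\label{Gamma}
d\Gamma_\xi(h)=Z_{\rm lin}^{-1}e^{\ell_{\rm lin}}d\Pi(h),\qquad\ell_{\rm lin}=\xi(\A h)-\tfrac12\|\A h\|^2 .
\end{equation}

\begin{Lem}\label{linBvM}
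In this lemma let $\alpha>d/2$ and $\rho\ge n^{-2/5}$ be arbitrary. Suppose that $\sqrt n\|(1-\Lambda)\I h\|\lesssim\|h\|_\HH$ for all $h\in H^\alpha$, and that $\zeta\sim\Gamma_0$ is independent of $\xi$. On an extension of the probability space there is a copy $U'$ of $U$, independent of $\xi$, such that
$$
E[\sqrt n\,\I\mm-U]^2+E[\sqrt n\,\I\zeta-U']^2\lesssim n^{-1/(10\alpha)}V .
$$
\end{Lem}

\begin{proof}
Let $\varphi$ be as in \eqref{funct}, let $v=v_\varphi$, and define $\tilde v\in H^\alpha$ by $q(\tilde v,\cdot)=n\varphi$. Let $v_\lambda$ be the Fourier truncation of $v$ at frequency $\lambda=n^{1/(20\alpha)}$. By Lemma \ref{inverse},
$$
\|\I(v-v_\lambda)\|\lesssim\lambda^{-1},\qquad\|(1-\Lambda)\I v_\lambda\|\lesssim n^{-1/2}\|v_\lambda\|_\HH\lesssim n^{-1/10}\lambda^\alpha\le\lambda^{-1}.
$$
The hypothesis implies $n\|\I h\|^2\lesssim q(h)$. Therefore
$$
\tfrac1nq(\tilde v-v_\lambda,h)=\ps{\I(v-v_\lambda)+(1-\Lambda)\I v_\lambda}{\I h}-\tfrac1n\ps{v_\lambda}h_\HH\lesssim\lambda^{-1}\sqrt{q(h)/n}.
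$$
Taking $h=\tilde v-v_\lambda$ gives $q(\tilde v-v_\lambda)\lesssim n\lambda^{-2}$, and so
\begin{equation}\label{vtilde}
\|\Lambda\I\tilde v-\I v\|^2+n^{-1}\|\tilde v\|_\HH^2\lesssim\lambda^{-2}.
\end{equation}
After extending the probability space we may write $q(\zeta,\cdot)=\xi'(\A\,\cdot)+\xi''(\cdot)$, where $\xi'$ and $\xi''$ are white noises on $\XX$ and $\HH$, and $\xi,\xi',\xi''$ are independent. Define $U'$ by \eqref{U} with $\xi'$ in place of $\xi$. Then
$$
\sqrt n\varphi(\mm)=\xi(\Lambda\I\tilde v),\qquad\sqrt n\varphi(\zeta)=\xi'(\Lambda\I\tilde v)+n^{-1/2}\xi''(\tilde v).
$$
By \eqref{vtilde} these differ from $\xi(\I v)$ and $\xi'(\I v)$ by $O(\lambda^{-2})$ in mean square. Integrate over $(t,x)$.
\end{proof}

\subsection{A transport inequality for the posterior measure}

Let $\mathbb P$ be the law of $\xi$. We consider two probability laws for $(\theta,\xi)$:
$$
Q=\Pi(d\theta|Y)\,\mathbb P(d\xi),\qquad Q^B=e^\ell\,\Pi(d\theta)\,\mathbb P(d\xi).
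$$
Expectations involving $\theta$ are taken under $Q$ unless we say otherwise. Under $Q^B$ we have $\theta\sim\Pi$, and $\xi-W$ is a white noise independent of $\theta$. By Proposition \ref{weakstrong}, $\|W\|\lesssim\sqrt n\|h\|_0$. Jensen's inequality thus gives
$$
\KL(Q|Q^B)=-E\log Z\le\tfrac12\int\|W\|^2d\Pi<\infty .
$$
By the Donsker--Varadhan inequality and Fernique's theorem, $E\|h\|_s^2<\infty$ for $s<\alpha-d/2$, and hence $E\|W\|^2<\infty$. This justifies the absorption arguments below.

Let $\Lambda$ have finite rank, and define
$$
R=\Lambda W-\A h=\sqrt n\,\Lambda r,\qquad\EE_\perp=E\|(1-\Lambda)W\|^2,\qquad\FF=E\log Z_{\rm lin}-E\log Z-\tfrac12\|\theta_0\|_\HH^2 .
$$
Given a coupling of $(\theta,\xi)\sim Q$ with $\zeta\sim\Gamma_0$, put $h'=\mm+\zeta$ and $z=\Lambda\xi-\A h'$, and let
$$
\mathcal D=E\big(\|\Lambda W-\A h'\|^2+\|h-h'\|_\HH^2\big),\qquad\mathcal S=E\ps Rz-E\ps{\theta_0}h_\HH+\FF .
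$$
Here $\ps{\theta_0}h_\HH=\rho^{-2}\ps{(1-\Delta)^\alpha\theta_0}h_{L^2}$.

\begin{Prop}\label{transport}
There are a number $J\ge0$ and two couplings with the following properties.
\begin{enumerate}
\item[(i)] In the first, $\zeta$ is independent of $\Lambda\xi$, and $\frac12\mathcal D+J\le\mathcal S$.
\item[(ii)] In the second, $\zeta$ is independent of $\xi$, and $\frac12\mathcal D\le\mathcal S+J+\EE_\perp$.
\end{enumerate}
\end{Prop}

The first coupling needs no information about the part of the flow that $\Lambda$ discards, and it will supply the a priori bounds. The second describes the posterior given all the data.

\begin{proof}
Let $Q^G$ be the law of $(\theta,\xi)$ when $\xi\sim\mathbb P$ and $h\sim\Gamma_\xi$. Write $\ell=\ell_\Lambda+\ell_\perp$, where the two terms are defined as in \eqref{post} with $\Lambda W$ and $(1-\Lambda)W$ in place of $W$. Let a bar denote the marginal law of $(\theta,\Lambda\xi)$. By the Cameron--Martin formula,
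\begin{equation}\label{density}
\log\frac{dQ}{dQ^G}=\ell-\ell_{\rm lin}-\ps{\theta_0}h_\HH-\tfrac12\|\theta_0\|_\HH^2+\log Z_{\rm lin}-\log Z .
\end{equation}
The same expression, with $\ell_\Lambda$ in place of $\ell$ and without the term $\log Z$, equals $\log(d\bar Q^B/d\bar Q^G)$. Put
$$
J=\KL(Q|Q^B)-\KL(\bar Q|\bar Q^B),\qquad\mathcal S_0=\FF+E\big(\ell_\Lambda-\ell_{\rm lin}-\ps{\theta_0}h_\HH\big).
$$
By the chain rule, $J\ge0$ is the mean relative entropy between the conditional laws of $(1-\Lambda)\xi$ given $(\theta,\Lambda\xi)$ under $Q$ and $Q^B$. Under the latter, $e^{\ell_\perp}$ has conditional mean $\exp\|(1-\Lambda)W\|^2$. The Donsker--Varadhan inequality therefore gives $E\ell_\perp\le J+\EE_\perp$. Consequently
\begin{equation}\label{twoKL}
\KL(\bar Q|\bar Q^G)=\mathcal S_0-J,\qquad\KL(Q|Q^G)=\mathcal S_0+E\ell_\perp\le\mathcal S_0+J+\EE_\perp .
\end{equation}
The laws $Q$ and $Q^G$ have the same $\xi$-marginal. Apply Talagrand's inequality for $\Gamma_\xi$ to the conditional law of $h$ given $\Lambda\xi$ in case (i), and given $\xi$ in case (ii). This yields couplings with the stated independence for which, with $k=h'-h$, the quantity $\frac12Eq(k)$ is bounded by the first or second entropy in \eqref{twoKL}, respectively. Finally,
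$$
\ell_\Lambda-\ell_{\rm lin}=\ps R{\Lambda\xi-\A h}-\tfrac12\|R\|^2=\ps Rz+\ps R{\A k}-\tfrac12\|R\|^2,
$$
so that
$$
\tfrac12q(k)-(\ell_\Lambda-\ell_{\rm lin})=\tfrac12\|R-\A k\|^2+\tfrac12\|k\|_\HH^2-\ps Rz .
$$
Since $R-\A k=\Lambda W-\A h'$, both claims follow.
\end{proof}

\subsection{Extensive bounds on the error terms}

The supremum of a Gaussian field over $\Om$ is not bounded uniformly in $L$. The next lemma shows that it can be made so at a negligible cost per unit volume.

\begin{Lem}\label{gauss}
Let $X$ be a centred Gaussian variable in a separable Banach space $\mathbb B$, with Cameron--Martin norm $|\cdot|$. Let $G:\mathbb B\to C([0,T]\times\Om,\R^p)$ be bounded and linear. Suppose that for all $v$ and all space-time points $\omega,\omega'$,
$$
|Gv(\omega)|\le\sigma|v|,\qquad|Gv(\omega)-Gv(\omega')|\le\sigma n^2\dist(\omega,\omega')^{1/2}|v| .
$$
Put $B=\{v:\|Gv\|_\infty\le\sigma\log n\}$ and $\dist(v,B)=\inf_{b\in B}|v-b|$. Then for $n\ge n_0(d,p,T)$,
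$$
\Pr(X\in B)\ge e^{-n^{-10}V},\qquad E\dist(X',B)^2\le2n^{-10}V,
$$
for every centred Gaussian $X'$ whose covariance is at most that of $X$.
\end{Lem}

\begin{proof}
Dudley's entropy bound shows that the expected supremum of $|GX|$ over $[0,T]\times\Om_j$ is at most $C\sigma\sqrt{\log n}$. By Gaussian concentration, this supremum exceeds $\sigma\log n$ with probability at most $e^{-(\log n)^2/8}\le n^{-10}/2$. See Chapter 2 of \cite{GN16} for both facts. The correlation inequality for the $V$ cubes gives the first claim. Talagrand's inequality for the law of $X$ conditioned on $B$ gives the second claim when $X'=X$. In general, $X$ has the law of $X'\pm X''$ for an independent centred Gaussian $X''$, and $\dist(\cdot,B)^2$ is convex.
\end{proof}

We now fix the parameters
$$
\kappa=n^{\frac1{2\alpha+2}},\qquad D=\kappa^d,\qquad
(\beta,\ve)=\begin{cases}\big(2,\ \frac13(\frac14-\frac1{\alpha+1})\big),&d=2,\\[1mm] \big(28,\ \frac1{2000}\big),&d=3,\end{cases}
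$$
so that $d/2<\beta<\alpha-d/2$. The number $D$ bounds the effective dimension per unit volume. We call a frequency $K$ \emph{admissible} if $n^{1/(2\beta+2)}\le K\le n^{1/3}$. In that case $K\ge\kappa$, and we put
$$
a_K=K^{d/2}n^{\ve-1/2}.
$$
Take $\Lambda=\Lambda_x\Lambda_t$, where $\Lambda_x$ projects onto spatial frequencies $|k|\le K$, and $\Lambda_t$ averages over the intervals of a uniform partition of $[0,T]$. We choose the mesh smaller than $n^{-2}$, and so small that $E\|(1-\Lambda_t)W\|^2\le V/n$. This is possible by dominated convergence, since $Q$ does not depend on $\Lambda$. The mesh may depend on $L$, but it enters none of the constants. Proposition \ref{linear}(a) gives
\begin{equation}\label{tail}
\|(1-\Lambda)\I h\|\lesssim(K^{-\beta-1}+n^{-2})\|h\|_\beta\lesssim n^{-1/2}\|h\|_\HH .
\end{equation}
Hence Lemma \ref{linBvM} applies, and $n\|h\|_{-1}^2+\|h\|_\alpha^2\lesssim q(h)$.

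Let $\Sigma$ be the covariance of $\Gamma_0$. It follows that $\Sigma$ is dominated by a constant times the Fourier multiplier $(n\langle k\rangle^{-2}+\langle k\rangle^{2\alpha})^{-1}$, where $\langle k\rangle^2=1+|k|^2$. The covariance $\Sigma\A^*\A\Sigma$ of $\mm$ is at most $\Sigma$. Comparing sums with integrals, we obtain
\begin{equation}\label{moments}
\frac1VE\|h'\|_s^2\lesssim\frac1V\sum_{k\in(2\pi/L)\Z^d}\frac{\langle k\rangle^{2s}}{n\langle k\rangle^{-2}+\langle k\rangle^{2\alpha}}\lesssim\frac{\kappa^{2s+2+d}}n,\qquad-1\le s\le\beta .
\end{equation}
In particular $nE\|\I h'\|^2\lesssim DV$ and $E\|h'\|_\beta^2\lesssim V$.

\begin{Lem}\label{noise}
Let $K$ be admissible and let $\zeta\sim\Gamma_0$ be independent of $\Lambda\xi$. For any random $\theta\in H^0$ on the same probability space, whatever its law,
\begin{align}
E|\ps Rz|&\lesssim a_KE\|W\|^2+n^{-4}\big(V+E\|h\|_0^2\big),\label{pairing}\\
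E|\ps{\theta_0}h_\HH|&\lesssim a_K\big(E\|W\|^2+DV\big).\label{bias}
\end{align}
\end{Lem}

\begin{proof}
For $g$ in the range of $\Lambda$, let $p=p[g]$ solve the adjoint equation \eqref{adj} with source $g$ and $p(T)=0$. Proposition \ref{linear}(a) with $s=1+d/2+\ve$ gives $\|\nabla p\|_\infty\lesssim K^{d/2+\ve}\|g\|$. With $s=4$ it bounds $\nabla p$ in $L^\infty H^3$ and $\partial_t\nabla p$ in $L^2H^2$. So the space-time $\frac12$-H\"older norm of $\nabla p$ is at most $CK^3\|g\|$. Thus Lemma \ref{gauss} applies to $X=\Lambda\xi$ and $Gg=\nabla p[g]$, with $\sigma=CK^{d/2+\ve}$. For $g$ in the resulting set $B$, the identity \eqref{duality} gives
$$
|\ps Rg|=\sqrt n\,\Big|\int_0^T\!\!\int_\Om(w\otimes w):\nabla p[g]\Big|\le\sqrt n\,\sigma\log n\,\|w\|^2\lesssim a_K\|W\|^2 .
$$
The vector $z$ is centred Gaussian with covariance $(1-\mathsf H)^2+\mathsf H\le1$ on the range of $\Lambda$, because $\mathsf H=\A\Sigma\A^*$ satisfies $0\le\mathsf H\le1$. Hence $E\dist(z,B)^2\le2n^{-10}V$. Since $\|R\|\lesssim\sqrt n\|h\|_0$, we have
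$$
|\ps Rz|\lesssim a_K\|W\|^2+\sqrt n\|h\|_0\dist(z,B),
$$
and \eqref{pairing} follows from the Cauchy--Schwarz inequality.

For \eqref{bias}, put $g_0=(1-\Delta)^\alpha\theta_0$. Negative powers of $1-\Delta$ contract the supremum norm, so $\|g_0\|_{C^2}\lesssim1$ by the choice of $m$. Use \eqref{weak} with $p=(1-t/T)g_0$. The corresponding source has $\|g\|\lesssim\sqrt V$, and therefore $|\ps{g_0}h_{L^2}|\lesssim\sqrt V\|w\|+\|w\|^2$. As $\rho^{-2}\le\kappa^2$, this gives
$$
|\ps{\theta_0}h_\HH|\lesssim\kappa^2n^{-1/2}\sqrt V\|W\|+\kappa^2n^{-1}\|W\|^2 .
$$
It remains to note that $\kappa^2n^{-1/2}\le a_K\sqrt D$ and $\kappa^2/n\le a_K$.
\end{proof}

To bound $\FF$ we need a uniformly small modification of $h'$. By the Cauchy--Schwarz inequality and the sum in \eqref{moments} with $s=0$, every $v\in H^\alpha$ satisfies $\|v\|_\infty\le\sigma\sqrt{q(v)}$, where $\sigma^2=C\kappa^{d+2}/n$. Also $\|\nabla v\|_\infty\lesssim\sqrt{q(v)}$. So Lemma \ref{gauss} applies to $\Gamma_0$ on $\mathbb B=H^\beta$, with
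$$
B=\{v:\|v\|_\infty\le\eta\},\qquad\eta=\sigma\log n .
$$
Since $d/2+2<\alpha+1$, we have $\eta^2\lesssim a_K$. Moreover $\eta\to0$ as $n\to\infty$.

Let $\tilde\mm$ be the $q$-nearest point to $\mm$ in $B\cap H^\alpha$. Let $\tilde\zeta$ have law $\Gamma_0(\cdot|B)$, and couple it to $\zeta$ by Talagrand's inequality, with the pair $(\zeta,\tilde\zeta)$ independent of $\xi$. By Lemma \ref{gauss} and \eqref{moments}, $\tilde h=\tilde\mm+\tilde\zeta$ satisfies
\begin{equation}\label{tilde}
\|\tilde h\|_\infty\le2\eta,\qquad Eq(\tilde h-h')\lesssim n^{-10}V,\qquad nE\|\tilde h\|_{-1}^2\lesssim DV,\qquad E\|\tilde h\|_\beta^2\lesssim V .
\end{equation}
We mark with a tilde all quantities evaluated at $\theta_0+\tilde h$. By Proposition \ref{tame},
\begin{equation}\label{rtilde}
nE\sup_{t\le T_*}\|\tilde r(t)\|_0^2\lesssim\eta^2DV\lesssim a_KDV .
\end{equation}

\begin{Lem}\label{free}
For admissible $K$ we have $\FF\le C(a_KD+nK^{-2\beta-2})V$.
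\end{Lem}

\begin{proof}
Let $\tilde Q$ be the law of $(\theta_0+\tilde h,\xi)$. Since $\tilde\zeta$ is symmetric,
$$
\KL(\tilde Q|Q^G)=-\log\Gamma_0(B)+\tfrac12Eq(\tilde\mm-\mm)\le2n^{-10}V .
$$
From $\KL(\tilde Q|Q)\ge0$ and \eqref{density} we get
$$
\FF\le\KL(\tilde Q|Q^G)-E\big(\tilde\ell-\tilde\ell_{\rm lin}-\ps{\theta_0}{\tilde h}_\HH\big).
$$
The variable $\tilde h$ is symmetric and independent of $(1-\Lambda)\xi$. Therefore
$$
\FF\le2n^{-10}V+E\Big(-\ps{\tilde R}z-\ps{\tilde R}{\A(h'-\tilde h)}+\tfrac12\|\tilde R\|^2+\tfrac12\|(1-\Lambda)\tilde W\|^2\Big).
$$
By \eqref{tilde} and \eqref{rtilde}, $E\|\tilde W\|^2\lesssim DV$ and $E\|\tilde R\|^2\lesssim a_KDV$. Together with \eqref{pairing} and \eqref{tilde}, this bounds the first three terms in the expectation by $Ca_KDV$. In the last term write $\tilde W=\sqrt n\,\I\tilde h+\sqrt n\,\tilde r$, and use \eqref{tail}, \eqref{tilde} and \eqref{rtilde}.
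\end{proof}

\subsection{Posterior contraction and linearisation}

\begin{Theor}\label{window}
Under the assumptions of Theorem \ref{main}, $nE\|u_\theta-u_0\|^2\lesssim DV$. Moreover, there is an admissible $K$ with $a_KD\le n^{-\ve}$ for which the second coupling of Proposition \ref{transport} satisfies
\begin{equation}\label{windowbound}
nE\|u_\theta-u_0-\I h'\|^2\lesssim n^{-\ve}V .
\end{equation}
\end{Theor}

\begin{proof}
The finite numbers $\sx=E\|W\|^2/V$ and $\sy=E\|h\|^2_{3-d}/V$ do not depend on $K$. Set
$$
\delta_K=a_K(\sx+D)+nK^{-2\beta-2}+n^{-4}\sy .
$$
Lemmas \ref{noise} and \ref{free} give $\mathcal S\le C\delta_KV$ for both couplings. For the first coupling this yields $\mathcal D+J\lesssim\delta_KV$. By Proposition \ref{weakstrong}, $\|w\|_{L^2H^{4-d}}\lesssim\|h\|_{3-d}$, so
\begin{equation}\label{Eperp}
\EE_\perp/V\lesssim nK^{-2(4-d)}\sy+n^{-1}.
\end{equation}
Comparing $\Lambda W$ with $\A h'$ and $h$ with $h'$, and using \eqref{moments}, we obtain for every admissible $K$
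\begin{equation}\label{system}
\sx\lesssim\delta_K+D+nK^{-2(4-d)}\sy,\qquad\sy\lesssim\delta_K+\kappa^{8-d}/n .
\end{equation}

\emph{The case $d=2$.} Take $K=n^{1/4+\ve}$. Then $a_KD=n^{-\ve}$, $nK^{-6}\le n^{-1/2}$, $nK^{-4}\le1$ and $\kappa^6/n\le n^{-1/4}$. So \eqref{system} gives $\sx+\sy\lesssim D+n^{-\ve}(\sx+\sy)$, and hence $\sx+\sy\lesssim D$. It follows in turn that $\delta_K$, $\sy$ and $\EE_\perp/V$ are $O(n^{-\ve})$.

\emph{The case $d=3$.} Here $D\le n^{3/62}\le n^{0.0484}$, and we use two frequencies. For $K_0=n^{1/40}$ we have $a_{K_0}=n^{-0.462}$ and $nK_0^{-58}=n^{-0.45}$. The second inequality in \eqref{system} gives
$$
\sy\lesssim n^{-0.45}(\sx+D).
$$
For $K=n^{0.3}$ we have $a_K=n^{-0.0495}$ and $nK^{-2}=n^{0.4}$. The first inequality in \eqref{system} now gives $\sx\lesssim D+n^{-0.0495}(\sx+D)$, so $\sx\lesssim D$. Thus $\delta_K\lesssim a_KD\le n^{-\ve}$, and $\EE_\perp/V\lesssim n^{-0.05}D\le n^{-\ve}$ by \eqref{Eperp}.

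In both cases $J\lesssim\delta_KV\lesssim n^{-\ve}V$. Proposition \ref{transport}(ii) then gives $\mathcal D\lesssim n^{-\ve}V$ for the second coupling. Finally, the left side of \eqref{windowbound} is at most $\mathcal D+2\EE_\perp+2nE\|(1-\Lambda)\I h'\|^2$. The last term is $O(n^{-1/2}V)$ by \eqref{tail} and \eqref{moments}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take the coupling of Theorem \ref{window}, in which $\zeta$ is independent of $\xi$. Adjoin $U'$ from Lemma \ref{linBvM} and $\tilde h$ from \eqref{tilde}, drawing the new variables from their conditional laws given $\zeta$. We compare $u_\theta$ with the bounded solution $\tilde u=u_{\theta_0+\tilde h}$. With $v=u_\theta-\tilde u$,
\begin{equation}\label{decomp}
\RR=\sqrt n\,v+\sqrt n\,\tilde r+\sqrt n\,\I(\tilde h-h')+\big(\sqrt n\,\I h'-U-U'\big).
\end{equation}
The last term has $E[\,\cdot\,]^2\lesssim n^{-1/(10\alpha)}V$ by Lemma \ref{linBvM}. The third has $E[\,\cdot\,]^2\lesssim nE\|\tilde h-h'\|^2_{-1}\lesssim n^{-10}V$ by Proposition \ref{linear}(b). In view of \eqref{trace}, both satisfy \eqref{mainL2} and \eqref{mainsup}. The second term satisfies \eqref{mainL2} by \eqref{rtilde}. If $d=2$, Proposition \ref{tame} gives $nE[\tilde r]^2\lesssim\eta^2DV\lesssim n^{-\ve}V$, so it satisfies \eqref{mainsup} as well.

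It remains to treat $v=(w-\I h')-\I(\tilde h-h')-\tilde r$. By \eqref{windowbound}, \eqref{tilde} and \eqref{rtilde},
\begin{equation}\label{vsmall}
nE\|v\|^2\lesssim n^{-\ve}V .
\end{equation}
By Proposition \ref{tame}, $\tilde u$ is bounded by a constant on $[0,T_*]$, and it is bounded in $C^2$ away from $t=0$. Hence \eqref{forecast} gives $\sup_{t\ge\tmin}\|v(t)\|_0^2\lesssim\|v\|^2$, which proves \eqref{mainL2}. If $d=2$, Proposition \ref{local} and \eqref{vsmall} give
$$
\sum_jE\min\big(1,\sqrt n\|v\|_{\CCC_j}\big)\lesssim\sqrt{nV}\,E\|v\|+\sqrt n\,E\|v\|^2\lesssim n^{-\ve/2}V,
$$
which proves \eqref{mainsup}.

Since $E(U'|Y)=0$, we have $\sqrt n(\bar u-u_0)-U=E(\RR|Y)$ and $\sqrt n(u_\theta-\bar u)-U'=\RR-E(\RR|Y)$. The statements about $\bar u$ follow from Jensen's inequality. \qed

\subsection{Exact minimax optimality: proof of Theorem \ref{minimax}}

\emph{Upper bound.} Let $\|\theta-\theta_0\|_{C^m}\le n^{-1/3}$. By Proposition \ref{tame}, $\sup_t\|w(t)\|_{C^m}\lesssim n^{-1/3}$, so $u_\theta$ satisfies Condition \ref{cond} with constant $M+1$. Apply Theorem \ref{main} with $\theta$ as the truth. It shows that the normalised risk of $\bar u(t)$ at $\theta$ is $\mathfrak r(\theta)+O(n^{-\gamma/2})$, where $\mathfrak r(\theta)$ is defined through the linearisation $\I_\theta$ at $u_\theta$.

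The difference $(\I_\theta-\I)h$ solves \eqref{lin} with zero initial value and a source of size $O(n^{-1/3}\|h\|_{-1})$ in $L^2H^{-1}$. By Proposition \ref{linear}(a), it is $O(n^{-1/3}\|h\|_{-1})$ in $L^\infty H^0$. Interpolating with Proposition \ref{linear}(b), it is $O(n^{-2/9}\|h\|_{-1})$ in $H^2$ at time $t$. The variance formula \eqref{var} now gives $\mathfrak r(\theta)=\mathfrak r+O(n^{-2/9})$.

\emph{Lower bound.} Let $\Pi'=\mathcal N(0,n^{-4/5}(1-\Delta)^{-m-3})$ and $B=\{h:\|h\|_{C^m}\le n^{-1/3}\}$. Lemma \ref{gauss}, applied to the derivatives of order at most $m$, gives $\Pi'(B)\ge e^{-n^{-10}V}$. Let $Q_1$ be the law of $(h,Y)$ when $h\sim\Pi'(\cdot|B)$ and $Y=u_{\theta_0+h}+n^{-1/2}\xi$. Let $Q_2$ be its law when $h\sim\Pi'$ and $Y=u_0+\I h+n^{-1/2}\xi$. For $h\in B$, Proposition \ref{tame} gives $\sup_t\|r(t)\|_0\lesssim n^{-2/3}\sqrt V$. Thus
$$
\KL(Q_1|Q_2)=-\log\Pi'(B)+\tfrac n2E_{Q_1}\|r\|^2\lesssim n^{-1/3}V .
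$$
Define $q$ and $\Gamma_0$ as in Section \ref{sec:info}, with $\Lambda=1$ and the prior $\Pi'$. Under $Q_2$, the law of $h$ given $Y$ is the translate of $\Gamma_0$ by some $\mm(Y)$. By the chain rule and Talagrand's inequality, under $Q_1$ we can write $h=\mm(Y)+\zeta+k$, where $\zeta\sim\Gamma_0$ is independent of $Y$ and $Eq(k)\lesssim n^{-1/3}V$. Since $n\|\I k(t)\|_0^2\lesssim n\|k\|^2_{-1}\lesssim q(k)$, every estimator satisfies
\begin{align*}
\sqrt{\mathfrak R(\hat u)}&\ge\Big(\frac nVE\big\|\hat u-u_0(t)-\I\mm(t)-\I\zeta(t)\big\|_0^2\Big)^{1/2}-Cn^{-1/6}\\
&\ge\Big(\frac nVE\|\I\zeta(t)\|_0^2\Big)^{1/2}-Cn^{-1/6}.
\end{align*}
The second inequality holds because $\zeta$ is centred and independent of $Y$. Now use Lemma \ref{linBvM}, with $m+3$ in place of $\alpha$ and $\rho=n^{-2/5}$. It shows that the last square root is $\sqrt{\mathfrak r}+O(n^{-1/(20(m+3))})$. Both bounds follow after decreasing $\gamma$. \qed

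\subsection{Proof of Corollary \ref{UQ}}

We suppress $t$ and $l$. Let $\sigma_x^2=\Var U(x)\asymp1$, and let $\Phi$ be the standard normal distribution function. Put
$$
\pi(x)=F_x(u_0(x))=\Pr\big(U(x)+U'(x)+\RR(x)\le0\,\big|\,Y\big),\qquad\pi_0(x)=\Phi(-U(x)/\sigma_x).
$$
The variable $\pi_0(x)$ is uniform on $(0,1)$. For $\lambda>0$ we have $|\pi(x)-\pi_0(x)|\le C\lambda+\Pr(|\RR(x)|>\lambda\,|\,Y)$. Taking $\lambda=n^{-\gamma/3}$ and using \eqref{mainL2}, the spatial average of $E|\pi-\pi_0|$ is $O(n^{-\gamma/3})$.

Let $I=(s/2,1-s/2]$, so that $u_0(x)\in C_x$ if and only if $\pi(x)\in I$. The indicators $1_I(\pi)$ and $1_I(\pi_0)$ agree unless $|\pi-\pi_0|>n^{-\gamma/6}$ or $\pi_0$ lies within $n^{-\gamma/6}$ of an endpoint of $I$. Hence
$$
\frac1V\int_\Om E\big|1_I(\pi(x))-1_I(\pi_0(x))\big|\,dx\lesssim n^{-\gamma/6}.
$$
After renaming $\gamma$, this proves the first claim and reduces the second to $\pi_0$.

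Let $\varphi(h)=\I h(x)$. The covariance of $U(x)$ and $U(x')$ equals $\I v_\varphi(x')$, whose $L^2(dx')$ norm is $O(1)$ by Proposition \ref{linear}(b). The correlation of any two functions of jointly normal variables is at most the absolute correlation of these variables \citep{G41}. By the Cauchy--Schwarz inequality in $x'$, the variance of $V^{-1}\int_\Om1_I(\pi_0)$ is therefore $O(V^{-1/2})$. Its mean is $1-s$. \qed

\section{Theory for the Navier--Stokes equations on large tori}\label{sec:NS}

Throughout this section $s_0=\min(T,\tmin)/4$.

\subsection{Stability of Leray solutions}

The difference $w=u_\theta-u_0$ is a weak solution of
\begin{equation}\label{weq}
\partial_tw-\nu\Delta w+P\dv(u_0\otimes w+w\otimes u_0)=-P\dv(w\otimes w),\qquad w(0)=h .
\end{equation}
Let $p\in H^1([0,T],H^2)$ have bounded gradient and $p(T)=0$, and define $g$ by the adjoint equation
\begin{equation}\label{adj}
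-\partial_tp-\nu\Delta p-P\big[(\nabla p+\nabla p^{\sf T})u_0\big]=g .
\end{equation}
Testing \eqref{weq} with $p$ gives
\begin{equation}\label{weak}
\ps wg=\ps h{p(0)}_{L^2}+\int_0^T\!\!\int_\Om(w\otimes w):\nabla p .
\end{equation}
In the same way $\ps{\I h}g=\ps h{p(0)}_{L^2}$, and therefore
\begin{equation}\label{duality}
\ps rg=\int_0^T\!\!\int_\Om(w\otimes w):\nabla p .
\end{equation}

The next estimates are classical. What matters here is that their constants involve only one of the two solutions, and only through supremum norms.

\begin{Prop}\label{weakstrong}
Let $u,\tilde u$ be Leray solutions with $\|\tilde u\|_\infty\lesssim1$, and let $v=u-\tilde u$. For $s=0$ and almost every $s>0$,
\begin{equation}\label{energy}
\sup_{t\ge s}\|v(t)\|_0^2+\int_s^{T_*}\|v\|_1^2\,dt\lesssim\|v(s)\|_0^2 .
\end{equation}
Consequently
\begin{equation}\label{forecast}
\sup_{t\ge s_0}\|v(t)\|_0^2+\int_{s_0}^{T_*}\|v\|_1^2\,dt\lesssim\|v\|^2 .
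\end{equation}
If $d=2$ and $\sup_{t\ge s}\|\tilde u(t)\|_{C^2}\lesssim1$, then also
\begin{equation}\label{enstrophy}
\sup_{t\ge s}\|v(t)\|_1^2+\int_s^{T_*}\|v\|_2^2\,dt\lesssim\|v(s)\|_1^2 .
\end{equation}
\end{Prop}

\begin{proof}
A bounded solution lies in Serrin's class. Let $s$ be a time from which $u$ satisfies the energy inequality. The relative energy inequality that underlies weak--strong uniqueness \citep{S63,RRS16} reads
$$
\|v(t)\|_0^2+2\nu\int_s^t\|\nabla v\|_0^2\le\|v(s)\|_0^2+2\int_s^t\|\tilde u\|_\infty\|v\|_0\|\nabla v\|_0 .
$$
The inequalities of Young and Gr\"onwall give \eqref{energy}. Averaging over $s\in(0,s_0)$ gives \eqref{forecast}.

If $d=2$ and $v(s)\in H^1$, both solutions are strong after time $s$, and $\omega=\operatorname{curl}v$ solves
$$
\partial_t\omega-\nu\Delta\omega+u\cdot\nabla\omega=-v\cdot\nabla\operatorname{curl}\tilde u .
$$
Test this with $\omega$. The transport term vanishes, and the right side contributes at most $C\|v\|_0\|\omega\|_0$. Together with \eqref{energy} this proves \eqref{enstrophy}.
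\end{proof}

\subsection{Linearisation for uniformly small perturbations}

Let $S(t)=e^{\nu t\Delta}P\dv$. On $\R^d$, the derivatives of order $i$ of its kernel are bounded by $C_i(\sqrt t+|x|)^{-d-1-i}$ \citep[Chapter 11]{LR02}. The kernel on $\Om$ is obtained by periodisation. Hence, uniformly in $L$,
\begin{equation}\label{oseen}
\|\nabla^iS(t)F\|_\infty\lesssim t^{-(1+i)/2}\|F\|_\infty .
\end{equation}

\begin{Prop}\label{tame}
There is $\eta_0>0$, independent of $L$, such that for continuous $h\in H^0$ with $\|h\|_\infty\le\eta_0$,
$$
\sup_{t\le T_*}\big(\|w(t)\|_\infty+t\|w(t)\|_{C^2}\big)\lesssim\|h\|_\infty,\qquad\sup_{t\le T_*}\|r(t)\|_0\lesssim\|h\|_\infty\|h\|_{-1}.
$$
If $d=2$, then also $[r]\lesssim\|h\|_\infty\|h\|_{-1}$. In either dimension, if $\|h\|_{C^m}\le\eta_0$, then $w\in C([0,T_*],C^m)$ with norm at most $C\|h\|_{C^m}$.
\end{Prop}

\begin{proof}
The mild form of \eqref{weq} is
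$$
w(t)=e^{\nu t\Delta}h-\int_0^tS(t-\tau)(u_0\otimes w+w\otimes u_0+w\otimes w)(\tau)\,d\tau .
$$
We solve it as in \cite{GIM99}. By \eqref{oseen}, the integral is a bilinear map of norm $O(\sqrt{t_1})$ on $[0,t_1]$, both for the norm $\sup_t\|w(t)\|_{C^m}$ and for the norm $\sum_{i\le2}\sup_tt^{i/2}\|\nabla^iw(t)\|_\infty$. For the latter, put the derivatives on the kernel when $\tau<t/2$, and on the product when $\tau\ge t/2$. So for data of norm at most $1$, the contraction principle gives a solution up to a time $t_1$ that depends only on $d,m,\nu,M$. Its norm is at most a constant times that of the data. If $\eta_0$ is small, finitely many overlapping steps reach $T_*$. The field $u_0+w$ is a bounded Leray solution, so it equals $u_\theta$ by \eqref{energy}. This proves the bounds on $w$.

The remainder $r$ solves \eqref{lin} with source $-P\dv(w\otimes w)$ and $r(0)=0$. By Proposition \ref{linear}(a),
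$$
\sup_t\|r\|_0^2+\int_0^{T_*}\|r\|_1^2\lesssim\|h\|_\infty^2\int_0^{T_*}\|w\|_0^2\lesssim\|h\|_\infty^2\Big(\|h\|_{-1}^2+\sup_t\|r\|_0^2\Big).
$$
For small $\eta_0$ the last term can be absorbed. This also shows that $\|w\|\lesssim\|h\|_{-1}$.

Let $d=2$. Combining \eqref{forecast} and \eqref{enstrophy} gives $\int_{2s_0}^{T_*}\|w\|_2^2\lesssim\|h\|_{-1}^2$. By the $C^2$ bound on $w$, the source is then $O(\|h\|_\infty\|h\|_{-1})$ in $L^2([2s_0,T_*],H^1)$. Multiply $r$ by a smooth function of time that vanishes for $t\le2s_0$ and equals $1$ for $t\ge\tmin$. Proposition \ref{linear}(a) with $s=2$ then gives the bound on $[r]$.
\end{proof}

\subsection{Local supremum bounds in two dimensions}

\begin{Prop}\label{local}
Let $d=2$ and let $u,\tilde u,v$ be as in Proposition \ref{weakstrong}, with $\sup_{t\ge s_0}\|\tilde u(t)\|_{C^2}\lesssim1$. Then
$$
\sum_j\min\big(1,\sqrt n\|v\|_{\CCC_j}\big)\lesssim\sqrt{nV}\,\|v\|+\sqrt n\,\|v\|^2 .
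$$
\end{Prop}

\begin{proof}
By \eqref{forecast} and \eqref{enstrophy}, there is $s\in(s_0,2s_0)$ with $\|v(s)\|_1^2+\int_s^{T_*}\|v\|_2^2\lesssim\|v\|^2$. All times below lie in $[s,T_*]$. Write $v=y+e$, where
$$
e(t)=-\int_s^tS(t-\tau)(v\otimes v)(\tau)\,d\tau .
$$
Then $y$ solves the heat equation with initial value $v(s)$ and source $-P\dv(\tilde u\otimes v+v\otimes\tilde u)$, which is $O(\|v\|)$ in $L^2H^1$. Proposition \ref{linear}(a) gives $\int(\|y\|_2^2+\|\partial_ty\|_0^2)\lesssim\|v\|^2$ and, after a cutoff in time, $[y]\lesssim\|v\|$. By \eqref{trace}, $\sum_j\|y\|_{\CCC_j}\lesssim\sqrt V\|v\|$.

Let $(\chi_j)$ be a smooth partition of unity, formed by periodising the integer translates of one compactly supported function, with $\chi_j\ge c>0$ on $\Om_j$. Put $|F|_{a,j}=\|\chi_jF\|_a$ and $\varpi_{jk}=(1+\dist(j,k))^{-3}$. We write $k\sim j$ if $\dist(j,k)$ is below a fixed constant, which may grow from line to line. For $(a,b)=(1,2)$ and for $(a,b)=(\frac32,\frac34)$,
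\begin{equation}\label{cell}
|S(t)F|_{a,j}\lesssim t^{-(1+a-b)/2}\sum_{k\sim j}|F|_{b,k}+\sum_k\varpi_{jk}|F|_{0,k}.
\end{equation}
To see this, write $F=\sum_k\chi_kF$, and use the Fourier multiplier bound for $k\sim j$ and the kernel bound for the other $k$. The Sobolev product rules in two dimensions give
$$
|v\otimes v|_{2,k}\lesssim\sum_{i\sim k}|v|^2_{2,i},\qquad|v\otimes v|_{3/4,k}\lesssim\sum_{i\sim k}|v|^2_{1,i}.
$$
Define
$$
A_j=\sum_k\varpi_{jk}\int_s^{T_*}|v\otimes v|_{2,k}\,dt,\qquad B_j=\sum_{k\sim j}\sup_t|y(t)|^2_{1,k}.
$$
Since $\sum_j\varpi_{jk}\lesssim1$, we have $\sum_jA_j\lesssim\|v\|^2$. The trace theorem for each $\chi_ky$ gives $\sum_jB_j\lesssim\|v\|^2$. Also $A_k\asymp A_j$ when $k\sim j$.

The first case of \eqref{cell} gives $\sup_t|e|_{1,j}\lesssim A_j$. In the second case the singularity $t^{-7/8}$ is integrable, so
$$
\|e\|_{\CCC_j}\lesssim\sup_t|e|_{3/2,j}\lesssim A_j+\sum_{k\sim j}\sup_t|y+e|^2_{1,k}\lesssim A_j+A_j^2+B_j .
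$$
Considering separately the cases $A_j\le1$ and $A_j>1$, we get $\min(1,\sqrt n\|e\|_{\CCC_j})\lesssim\sqrt n(A_j+B_j)$. Summing over $j$ completes the proof.
\end{proof}

\section{Linear parabolic estimates}\label{sec:lin}

For $d=2$ and $L=1$, versions of the following estimates are in \cite{KN25}. We give proofs to show that the constants depend on $u_0$ only through $M$, and not on $L$.

\begin{Prop}\label{linear}
Assume Condition \ref{cond}.
\begin{enumerate}
\item[(a)] For $|s|\le m-1$, equation \eqref{lin} with a source $g$ has a unique solution, and
$$
\sup_{t\le T_*}\|y\|_s^2+\int_0^{T_*}\big(\|y\|_{s+1}^2+\|\partial_ty\|_{s-1}^2\big)dt\lesssim\|h\|_s^2+\int_0^{T_*}\|g\|_{s-1}^2dt .
$$
The same holds on subintervals, for the heat equation, and backward in time for \eqref{adj}.
\item[(b)] For $0<t_0\le t\le T_*$ we have $\|\I h(t)\|_6\le C(t_0)\|h\|_{-2}$. The same holds for any other starting time.
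\item[(c)] $\|\I h\|\asymp\|h\|_{-1}$.
\item[(d)] For $\LL h(t)=e^{\nu t\Delta}h$ and $s\in\{-2,-1\}$, we have $\|(\I-\LL)h\|_{L^2H^{s+2}}\lesssim\|h\|_s$.
\end{enumerate}
\end{Prop}

\begin{proof}
(a) The first-order terms in \eqref{lin} and \eqref{adj} map $H^s$ to $H^{s-1}$ with norm $O(1)$. Taking the $H^s$ inner product of the equation with $y$ gives
$$
\tfrac12\tfrac d{dt}\|y\|_s^2+\nu\|y\|_{s+1}^2\le\nu\|y\|_s^2+\big(C\|y\|_s+\|g\|_{s-1}\big)\|y\|_{s+1}.
$$
The inequalities of Young and Gr\"onwall bound $y$, and the equation then bounds $\partial_ty$. Existence follows by Galerkin approximation.

(b) Let $\chi(t)$ be a cutoff vanishing near the starting time. Then $\chi y$ solves the equation with source $\chi'y$. By (a), a bound on $y$ in $L^2H^s$ thus gives a bound in $L^\infty H^{s+1}\cap L^2H^{s+2}$ at later times. Iterate finitely often.

(c) The upper bound is (a) with $s=-1$. The equation gives $\|\partial_ty\|_{-2}\lesssim\|y\|_0$, so
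$$
\|h\|_{-1}^2=-\int_0^T\frac d{dt}\Big[\Big(1-\frac tT\Big)\|y\|_{-1}^2\Big]dt\lesssim\int_0^T\big(\|y\|_{-1}^2+\|y\|_0\|\partial_ty\|_{-2}\big)dt\lesssim\|y\|^2 .
$$

(d) The difference solves the heat equation with zero initial value and source $-P\dv(u_0\otimes\I h+\I h\otimes u_0)$. This source is $O(\|h\|_s)$ in $L^2H^s$. Apply (a) with index $s+1$.
\end{proof}

\begin{Prop}\label{nondeg}
Assume Condition \ref{cond}. For $t\in[\tmin,\tmax]$ and $x\in\Om$, the functional $\varphi(h)=(\I h)_l(t,x)$ satisfies $\|\varphi\|_0\gtrsim1$.
\end{Prop}

\begin{proof}
For $s<t$, let $p(s)\in H^0$ represent the map $y(s)\mapsto y_l(t,x)$ on solutions of \eqref{lin} started at time $s$. Then $p$ solves \eqref{adj} with $g=0$, and $p(0)=\varphi$.

Let $\psi$ be a translate of a fixed smooth divergence-free field supported in a ball of radius $1/4$, with $\psi_l(x)=1$. By Proposition \ref{linear}(a), the solution started from $\psi$ at time $t-\tau$ is bounded in $H^4$. Its time derivative is then bounded in $H^2$, so $y_l(t,x)\ge1/2$ for a small fixed $\tau>0$. Hence $\|p(t-\tau)\|_0\gtrsim1$. On the other hand, $\|p(t-\tau)\|_1\lesssim1$ by Proposition \ref{linear}(b).

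We carry the lower bound back to time $0$ by the Dirichlet quotient argument of \cite{BT73}. In reversed time, $p'+\nu(1-\Delta)p=F$ with $\|F\|_0\lesssim\|p\|_1$. As long as $p\ne0$, the quotient $\mu=\|p\|_1^2/\|p\|_0^2$ satisfies
$$
\tfrac12\mu'\|p\|_0^2=-\nu\|(1-\Delta-\mu)p\|_0^2+\ps F{(1-\Delta-\mu)p}_{L^2}\le\frac{\|F\|_0^2}{4\nu}\lesssim\mu\|p\|_0^2 .
$$
So $\mu$ stays bounded, and $(\log\|p\|_0)'\ge-\nu\mu-C\sqrt\mu\ge-C$. This gives $\|p(0)\|_0\gtrsim1$.
\end{proof}

\end{document}
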